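# NEARLY SHARP ERROR RATES FOR THE GAUSSIAN DEPENDENT WILD BOOTSTRAP OF THE EMPIRICAL PROCESS UNDER ABSOLUTE REGULARITY

Claude

*Autonomous unpublished manuscript*

Doukhan, Lang, Leucht and Neumann (2015) proved consistency of the dependent wild bootstrap for the empirical process under the mixing condition $\sum r^2\beta(r)<\infty$. They left open the optimal tuning for the whole process. We keep their stationary Gaussian multipliers and consider stationary $\mathbb R^d$-valued observations with continuous marginals and $\sum r^{p-2}\beta(r)<\infty$ for some $p>2$. We prove a finite-sample bound on the supremum-norm Wasserstein distance between the bootstrap process and the Gaussian limit. If the multiplier covariance has order $q\in[1,2]$ and the tuning parameter satisfies $l_n\to\infty$ and $l_n/n\to0$, the worst-case expected error is $\sqrt{l_n/n}+l_n^{-\min(q,p-2)/2}+n^{1/p-1/2}$, up to a power of $\log n$. Under the original mixing condition, $l_n\asymp\sqrt n$ gives the rate $n^{-1/4}$ up to logarithms, and no procedure has a worst-case error of smaller order than $n^{-1/4}$.

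## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be observations from a stationary process with cumulative distribution function (cdf) $F$. Let $F_n$ be their empirical cdf and $G_n=\sqrt n(F_n-F)$. Under weak dependence, $G_n$ converges to a Gaussian process $G$ whose covariance involves all lags of the process. Asymptotic critical values for statistics such as $\|G_n\|_\infty$ therefore require an estimate of the law of $G$. The dependent wild bootstrap of Shao (2010) provides one. It multiplies the centered indicators by auxiliary variables that are correlated over a range $l_n$, which gives a process $G_n^*$.

For real-valued observations and Gaussian multipliers, Doukhan *et al.* (2015, Theorem 3.1) showed that

$$\delta_n:=\sup_{f\in\mathcal F_L}|E^*f(G_n^*)-Ef(G)|\xrightarrow{P}0$$

if $\sum r^2\beta(r)<\infty$, $l_n\to\infty$ and $l_n/n\to0$. Here $E^*$ is expectation given the data, and $\mathcal F_L$ is the set of bounded functionals that are 1-Lipschitz for the supremum norm. They recalled that $l_n\asymp n^{1/3}$ or $l_n\asymp n^{1/5}$ is optimal for the mean, depending on the multipliers, and left the corresponding question for the whole process open.

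Consistency is also known for block methods (Bühlmann, 1994; Peligrad, 1998) and for dependent multipliers under strong mixing or non-stationarity (Bücher and Kojadinovic, 2016; Palm and Nagler, 2025). Zhang and Cheng (2014) gave error bounds for bootstrapped maxima of time series. For independent data, couplings of entire bootstrap processes were obtained by Horváth *et al.* (2000) on the line and by Cattaneo *et al.* (2026) for VC-type classes. The closest quantitative result under absolute regularity is that of Dedecker *et al.* (2014). If $\beta(r)=O(r^{1-p})$ with $2<p\le3$, they couple the original process $G_n$ with $G$ at the rate $n^{1/p-1/2}$, up to logarithms. We know of no published work that determines the order of $\delta_n$ for dependent data.

Theorem 3.1 below bounds $E\delta_n$ for all multipliers admitted by Doukhan *et al.* (2015). It holds in every dimension $d$, provided the marginals are continuous and $\sum r^{p-2}\beta(r)<\infty$ for some $p>2$. Their theorem follows from the case $d=1$, $p=4$. For multipliers with a covariance of order $q\in[1,2]$, including the three schemes they use, Theorem 3.2 shows that the bound is sharp in the worst case, up to logarithms. Theorem 3.3 is a lower bound for arbitrary procedures. Like the original theorem, these results concern the distance to the limit $G$. We do not determine the exact logarithmic factors.

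The main difficulty is that the covariance operator of $G$ has arbitrarily small eigenvalues. A covariance error of size $\epsilon$ may then move the Gaussian law by as much as $\sqrt\epsilon$. Lemma 3.3 shows that the random part of the bootstrap covariance does not suffer this loss, whatever the eigenvalues are.

Section 4 applies the results to the choice of $l_n$ and to Kolmogorov-Smirnov critical values. All proofs are in Section 5.

## 2. ASSUMPTIONS, THE EMPIRICAL PROCESS

The observations take values in $\mathbb R^d$, and $X_t\le x$ is understood coordinatewise. For $r\ge1$, let

$$\beta(r)=\tfrac12\sup\sum_{i,j}|P(A_i\cap B_j)-P(A_i)P(B_j)|,$$

where the supremum is over finite partitions $(A_i)$ and $(B_j)$ measurable with respect to $\sigma(X_t:t\le0)$ and $\sigma(X_t:t\ge r)$, respectively. Put $\beta(0)=1$. Fix $p>2$ and $K\ge1$. We assume

(A1) $(X_t)_{t\in\mathbb Z}$ is strictly stationary, the marginal cdfs $F_1,\dots,F_d$ of $X_0$ are continuous, and $\sum_{r\ge1}r^{p-2}\beta(r)\le K$.

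The letters $c,C$ denote positive constants that depend only on $d,p,K$ and, where these are assumed, on the parameters $\lambda,q$ introduced below. Throughout, $n\ge2$. Since $\beta$ is non-increasing, (A1) implies

$$\beta(r)\le Cr^{1-p},\qquad r\ge1.\tag{2.1}$$

By Rio (1998, Theorem 1), $G_n$ converges weakly under (A1) to the centered Gaussian process $G$ with

$$\operatorname{cov}(G(x),G(y))=\sum_{r\in\mathbb Z}\operatorname{cov}\big(\mathbb 1(X_0\le x),\mathbb 1(X_r\le y)\big).$$

## 3. DEPENDENT WILD BOOTSTRAP FOR THE EMPIRICAL PROCESS

### 3.1. Methodology and basic assumptions

The bootstrap process is

$$G_n^*(x)=\frac1{\sqrt n}\sum_{t=1}^n\big(\mathbb 1(X_t\le x)-F_n(x)\big)\varepsilon_t,$$

where the multipliers $\varepsilon_t=\varepsilon^*_{t,n}$ are independent of the data and satisfy

(A2) $(\varepsilon_t)_{t=1}^n$ is centered, stationary and Gaussian. Its covariance function $a_n$ obeys $a_n(0)\le K$ and $\sum_{r=0}^{n-1}|a_n(r)|\le Kl_n$, where $1\le l_n\le n$.

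We set $a_n(r)=0$ for $|r|\ge n$. The main bound needs only (A1) and (A2). Its bias term improves under the following non-degeneracy condition.

(A3) For some $\lambda\in(0,1]$ and all bounded measurable $g$, $\ \sum_{r\in\mathbb Z}\operatorname{cov}(g(X_0),g(X_r))\ge\lambda\operatorname{var}g(X_0)$.

This holds with $\lambda=1$ if all these covariances are non-negative, as for a Gaussian AR(1) process with non-negative coefficient. For explicit rates and lower bounds, we use multipliers whose covariance has *order* $q$:

(A4) $l_n\to\infty$, $l_n/n\to0$ and $a_n(0)=1$. For some $q\in[1,2]$, $\ 1-a_n(1)\ge K^{-1}l_n^{-q}$ and $1-a_n(r)\le K(r/l_n)^q$ for $0\le r<n$.

For suitable $K$, the autoregressive and rectangular moving average multipliers of Doukhan *et al.* (2015) satisfy (A2) and have order 1. Their triangular moving average satisfies (A2) and has order 2.

We bound a quantity that is larger than $\delta_n$. Given the data, $G_n^*$ is Gaussian. Let

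$$W_n=\inf E^*\|G_n^*-G\|_\infty,$$

where the infimum is over jointly Gaussian couplings of this conditional law with the law of $G$. Then $\delta_n\le W_n$. Expectations of these quantities are outer expectations if necessary.

### 3.2. Error bounds for the bootstrapped empirical process

Put

$$s_n=\sqrt{l_n/n}\,\log^{d+3}(en/l_n)+n^{1/p-1/2}\log^{d+3}n .$$

Replacing $X_t$ by $(F_1(X_{t,1}),\dots,F_d(X_{t,d}))$ preserves (A1) and (A3), and almost surely it only reparametrizes $G_n^*$ and $G$. In the lemmas and in the proof of Theorem 3.1 we therefore assume uniform marginals on $(0,1]$. Write

$$G_n^*=G_n^{*,0}-\bar\varepsilon\,G_n,\qquad G_n^{*,0}(x)=\frac1{\sqrt n}\sum_{t=1}^n\big(\mathbb 1(X_t\le x)-F(x)\big)\varepsilon_t,$$

where $\bar\varepsilon=n^{-1}\sum_t\varepsilon_t$. Let $\pi_j$ round each coordinate down to a multiple of $2^{-j}$, and set

$$\kappa=\frac{p-2}{p-1},\qquad J=\lceil\kappa^{-1}\log_2(en/l_n)\rceil .$$

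The first step reduces the problem to a grid.

**Lemma 3.1.** Under (A1) and (A2),
$$EE^*\|G_n^*-G_n^{*,0}\circ\pi_J\|_\infty+E\|G-G\circ\pi_J\|_\infty\le Cs_n.$$

On the grid we have to compare two Gaussian vectors. For a finite set $\mathcal T\subset\mathbb R^k$, consider two seminorms of a centered Gaussian vector $\xi$:

$$E\max_{u\in\mathcal T}|u^\top\xi|\qquad\text{and}\qquad\max_{u\in\mathcal T}\big(E|u^\top\xi|^2\big)^{1/2}.$$

For covariance matrices $\Sigma,\Sigma'$, minimize these seminorms of $Z-Z'$ over jointly Gaussian pairs with $Z\sim\mathcal N(0,\Sigma)$ and $Z'\sim\mathcal N(0,\Sigma')$. Denote the minima by $W(\Sigma,\Sigma')$ and $\rho(\Sigma,\Sigma')$, respectively. The usual bound on Gaussian maxima gives

$$W\le\sqrt{2\log(2|\mathcal T|)}\;\rho.\tag{3.1}$$

Matrix inequalities refer to the positive semidefinite order.

**Lemma 3.2.** Let $\operatorname{dist}$ be $W$ or $\rho$, and let $[D]$ be the corresponding seminorm of an $\mathcal N(0,D)$ vector. Then $\operatorname{dist}$ is a continuous pseudometric, $\rho^2$ is convex, and $[D]$ is monotone in $D$. The following hold for covariance matrices $\Sigma,\Sigma',D^\pm,\Gamma,\Sigma_j$.

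(i) If $\Sigma'-\Sigma=AB^\top+BA^\top+D^+-D^-$ and $BB^\top\le\Sigma$, then
$$\operatorname{dist}(\Sigma,\Sigma')\le2[AA^\top]+[D^+]+[D^-].$$

(ii) If $\Sigma=\sum_j\alpha_j\Sigma_j$ and $\sum_j\alpha_jw_j=1$, with finitely many $\alpha_j\in\mathbb R$ and $w_j\ge0$, then
$$\operatorname{dist}(\Sigma,\Gamma)\le\sum_j\big(2|\alpha_j|\sqrt{w_j}+\sqrt{|\alpha_j|}\big)\operatorname{dist}(\Sigma_j,w_j\Gamma).$$

The next lemma controls the random part of the error. It involves neither the size of the matrices nor the small eigenvalues of the covariance.

**Lemma 3.3.** Let $M_1,\dots,M_m$ be independent, bounded, centered random matrices of the same size, with $k$ columns. Let $M=\sum_iM_i$, and let $\mathcal T$ lie in the Euclidean unit ball. Then, with an absolute constant $C$,

$$E\rho^2(M^\top M,EM^\top M)\le C\log^2(2|\mathcal T|)\Big(\Big\|\sum_iEM_iM_i^\top\Big\|_{op}+\log(2m)\,E\max_i\|M_i\|_{HS}^2\Big).$$

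It remains to treat the bias. Divide $(0,1]^d$ into half-open cubes $I$ of side $2^{-J}$, called cells. Put $p_I=P(X_0\in I)$ and discard the cells with $p_I=0$. Define

$$Y_t=(\mathbb 1(X_t\in I)-p_I)_I,\qquad C_r=EY_0Y_r^\top,\qquad\Gamma=\sum_{r\in\mathbb Z}C_r .$$

For matrices indexed by cells, $W$ always refers to the seminorm $E\max_x|\sum_{I\subset(0,x]}\xi_I|$, where $x$ runs over the grid.

**Lemma 3.4.** Assume (A1). Let $w\ge0$, and let $g$ be a bounded even sequence such that $\Sigma=\sum_{r\in\mathbb Z}g(r)C_r$ is positive semidefinite. Then

$$W(\Sigma,w\Gamma)\le C\Big(\sum_{r\ge0}|g(r)-w|\,\beta(r)\Big)^{1/2}.$$

If (A3) holds and $w>0$, then also

$$W(\Sigma,w\Gamma)\le Cw^{-1/2}\sum_{r\ge0}|g(r)-w|\sqrt{\beta(r)}.$$

These lemmas lead to the main result. Let

$$\omega_n(r)=|1-a_n(r)|+\min(1,r^2/l_n^2).$$

**Theorem 3.1.** Assume (A1) and (A2).

(i) For every $n\ge2$,
$$E\delta_n\le EW_n\le Cs_n+C\Big(\sum_{r\ge0}\omega_n(r)\beta(r)\Big)^{1/2}.$$

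(ii) If in addition (A3) holds and $p>3$, then
$$E\delta_n\le EW_n\le Cs_n+C\sum_{r\ge0}\omega_n(r)\sqrt{\beta(r)}.$$

**Remark 1.** The multiplier condition of Doukhan *et al.* (2015) amounts to (A2) for large $n$, together with $l_n\to\infty$, $l_n/n\to0$ and $a_n(r)\to1$ for every $r$. Then $s_n\to0$, and the sum in (i) tends to zero by dominated convergence. Thus (i) contains their theorem, for the full range of $l_n$.

### 3.3. Lower bounds

Let $\mathcal P_p$ be the class of processes satisfying (A1), with $d,p,K$ fixed. Let $\mathcal P_p^+$ be the subclass that also satisfies (A3), with $\lambda$ fixed.

**Theorem 3.2.** Assume (A2) and (A4), and put

$$r_n=\sqrt{l_n/n}+l_n^{-\min(q,p-2)/2}+n^{1/p-1/2},\qquad r_n^+=\sqrt{l_n/n}+l_n^{-q}+n^{1/p-1/2}.$$

For all sufficiently large $n$, the following hold.

(i) $c\,r_n\le\sup_{\mathcal P_p}E\delta_n\le C\,r_n\log^{d+3}n$.

(ii) $\sup_{\mathcal P_p^+}E\delta_n\ge c\,r_n^+$. If $p\ge2q+3$, this supremum is at most $C\,r_n^+\log^{d+3}n$.

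The term $n^{1/p-1/2}$ cannot be removed by changing the method.

**Theorem 3.3.** For all sufficiently large $n$, every procedure that generates a process $\widetilde G_n$ from $X_1,\dots,X_n$ and independent randomization satisfies

$$\sup_{\mathcal P_p^+}E\sup_{f\in\mathcal F_L}|E^*f(\widetilde G_n)-Ef(G)|\ge c\,n^{1/p-1/2}.$$

This remains true if $F$ is known.

**Remark 2.** These are worst-case statements, and some of the processes used to prove them depend on $n$. The test functionals are bounded by 1 and involve at most two points $x$. In the worst case, approximating the whole process therefore costs only a logarithmic factor more than approximating its two-dimensional marginals.

## 4. APPLICATIONS

### 4.1. Choice of the tuning parameter

Define

$$\gamma=\min\Big\{\frac q{2q+2},\frac12-\frac1p\Big\},\qquad\gamma_+=\min\Big\{\frac q{2q+1},\frac12-\frac1p\Big\}.$$

**Corollary 4.1.** Assume (A2) and (A4), and let $n$ be sufficiently large.

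(i) For every sequence $(l_n)$ allowed by (A4), $\sup_{\mathcal P_p}E\delta_n\ge cn^{-\gamma}$. For $l_n=\lceil n^{1-2\gamma}\rceil$,
$$\sup_{\mathcal P_p}EW_n\le Cn^{-\gamma}\log^{d+3}n.$$

(ii) The same statements hold with $\mathcal P_p^+$ and $\gamma_+$ in place of $\mathcal P_p$ and $\gamma$.

By Theorem 3.3, the bootstrap tuned in this way is minimax optimal up to logarithms over $\mathcal P_p$ if $p\le2q+2$, and over $\mathcal P_p^+$ if $p\le4q+2$.

The mixing condition of Doukhan *et al.* (2015) is the case $p=4$. There, $l_n\asymp\sqrt n$ gives $n^{-1/4}$ up to logarithms for every $q\in[1,2]$. The choices known from the mean do worse over this class. Up to logarithms, $l_n\asymp n^{1/3}$ with $q=1$ has worst-case error $n^{-1/6}$, and $l_n\asymp n^{1/5}$ with $q=2$ has worst-case error $n^{-1/5}$. Under (A3) with $p\ge4q+2$, however, these classical choices are optimal for the whole process, again up to logarithms.

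### 4.2. Kolmogorov-Smirnov test

For $\alpha\in(0,1)$, let $t_\alpha=\inf\{x:P(\|G\|_\infty>x)\le\alpha\}$ be the asymptotic critical value. Define $t_\alpha^*$ in the same way from the conditional law of $\|G_n^*\|_\infty$.

**Corollary 4.2.** Assume (A1), (A2) and $\operatorname{var}G(x)>0$ for some $x$. Let $\eta_n$ be one of the bounds in Theorem 3.1 whose hypotheses hold, and suppose that $\eta_n\to0$. Then

$$t_\alpha^*-t_\alpha=O_P\big(\eta_n\sqrt{\log(1/\eta_n)}\big).$$

## 5. PROOFS

We write $l=l_n$ and $a=a_n$. The following known results are used.

- *Berbee's coupling* (Berbee, 1979; see also Viennet, 1997). Consider blocks of observations such that each begins at least $L$ steps after the previous one ends. On an enlarged space there are independent copies of the blocks, each differing from its original with probability at most $\beta(L)$.
- *Bernstein's inequality in Hilbert space* (Pinelis, 1994). For independent centered vectors with $|\xi_i|\le b$ and $\sum E|\xi_i|^2\le v$, we have $P(|\sum\xi_i|\ge u)\le2\exp(-u^2/(2v+2bu/3))$.
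- *Hypercontractivity* (Bonami, 1970). A polynomial $V$ of degree at most two in independent random signs satisfies $\|V\|_{L^r}\le(r-1)\|V\|_{L^2}$ for $r\ge2$. By Minkowski's inequality, this extends to Euclidean coefficients.

We begin with a maximal inequality. Its proof is the usual derivation of Fuk-Nagaev bounds by coupling; compare Rio (2000).

**Lemma 5.1.** Let $V_1,\dots,V_n$ be random vectors, not necessarily stationary, whose mixing coefficients satisfy (2.1) uniformly in the cut point. For $i=1,\dots,m$, let $\xi_{t,i}$ be a centered function of $V_t$ with values in a Euclidean space and with $|\xi_{t,i}|\le B$. Suppose that $\sum_QE|\sum_{t\in Q}\xi_{t,i}|^2\le v$ for every $i$ and every partition of $\{1,\dots,n\}$ into intervals $Q$. Then

$$\Big(E\max_i\Big|\sum_t\xi_{t,i}\Big|^2\Big)^{1/2}\le C\big(\sqrt{v\log(2m)}+Bn^{1/p}\log(2mn)\big).$$

*Proof.* Let $S$ denote the maximum, so that $S\le Bn$. For an integer $1\le L\le n$, cut the sample into at most $2n/L$ blocks of length $L$, the last possibly shorter. Apply Berbee's coupling and Bernstein's inequality separately to the odd and the even blocks. This gives

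$$P(S>u)\le4me^{-u^2/(16v)}+4me^{-3u/(8BL)}+2n\beta(L)/L.$$

Put $b=8B\log(2mn)$ and $u_0=4\sqrt{v\log(2m)}+bn^{1/p}$. For $u_0\le u\le Bn$, take $L=\lfloor u/b\rfloor$. The second term is then at most $n^{-3}$, and the third is at most $Cn(b/u)^p$. Since $p>2$, integration against $2u\,du$ yields

$$ES^2\le u_0^2+32v+B^2+Cnb^pu_0^{2-p}\le Cu_0^2.\qquad\square$$

*Proof of Lemma 3.1*

For a Borel set $A$ with $P(X_0\in A)=h$, (2.1) gives

$$\sum_{r\in\mathbb Z}|\operatorname{cov}(\mathbb 1_A(X_0),\mathbb 1_A(X_r))|\le\sum_{r\in\mathbb Z}\min(h,\beta(|r|))\le Ch^\kappa.\tag{5.1}$$

Fix real numbers $z_1,\dots,z_n$, and put $\bar z^2=n^{-1}\sum z_t^2$ and $z_*=\max|z_t|$. Let

$$H(x)=n^{-1/2}\sum_tz_t\big(\mathbb 1(X_t\le x)-F(x)\big),\qquad J'=\lceil\kappa^{-1}\log_2(en)\rceil\ge J.$$

There are at most $(2^j+1)^d$ sets of the form $[0,\pi_jx]\setminus[0,\pi_{j-1}x]$, and each has probability at most $d2^{-j}$. By (5.1) and Lemma 5.1, for $1\le j\le J'$,

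$$E\|H\circ\pi_j-H\circ\pi_{j-1}\|_\infty\le C\big(\bar z\sqrt j\,2^{-j\kappa/2}+z_*n^{1/p-1/2}\log n\big).$$

Next consider the $d2^{J'}$ slabs in which one coordinate lies in a given dyadic interval of length $2^{-J'}$. Let $N$ be the largest number of observations in a slab. Since $n2^{-J'\kappa}\le1$, Lemma 5.1 gives $EN\le Cn^{1/p}\log n$. Moreover,

$$\|H-H\circ\pi_{J'}\|_\infty\le d\,z_*n^{-1/2}(N+1).$$

Summing over the levels, we obtain for $0\le j\le J'$

$$E\|H-H\circ\pi_j\|_\infty\le C\big(\bar z\sqrt{j+1}\,2^{-j\kappa/2}+z_*n^{1/p-1/2}\log^2n\big).\tag{5.2}$$

Apply (5.2) with $j=J$ and $z_t=\varepsilon_t$, conditionally on the multipliers. We have $E\bar z\le C$, $Ez_*\le C\sqrt{\log n}$ and $2^{-J\kappa}\le l/n$. Hence $EE^*\|G_n^{*,0}-G_n^{*,0}\circ\pi_J\|_\infty\le Cs_n$.

With $j=0$ and $z_t=1$, (5.2) gives $E\|G_n\|_\infty\le C$, because $G_n\circ\pi_0=0$. By (A2), $E\bar\varepsilon^2\le2Kl/n$. The term $\bar\varepsilon G_n$ therefore contributes at most $C\sqrt{l/n}$.

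Finally, (5.1) and Kolmogorov's criterion show that $G$ has continuous paths. The bound on Gaussian maxima then gives

$$E\|G-G\circ\pi_J\|_\infty\le C\sum_{j>J}\sqrt j\,2^{-j\kappa/2}\le Cs_n.\qquad\square$$

*Proof of Lemma 3.2*

The minima exist because the admissible joint covariance matrices form a compact set. Two Gaussian couplings with a common marginal can be glued, conditionally independently, into a Gaussian triple. This proves the triangle inequality. Continuity follows from the coupling $(\Sigma^{1/2}\zeta,\Sigma'^{1/2}\zeta)$, where $\zeta$ denotes a standard normal vector.

The function $\rho^2$ is convex because joint covariance matrices can be averaged and $E|u^\top(Z-Z')|^2$ is linear in them. For monotonicity, let $D\le D'$, and take independent $\xi\sim\mathcal N(0,D)$ and $\xi'\sim\mathcal N(0,D'-D)$. Then $\xi$ is the average of the two $\mathcal N(0,D')$ vectors $\xi\pm\xi'$.

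(i) Write $Z=B\zeta+Z''$, where $Z''\sim\mathcal N(0,\Sigma-BB^\top)$ is independent of $\zeta$. Let $\xi\sim\mathcal N(0,D^+)$ be independent of both. Then $Z+A\zeta+\xi$ has covariance

$$\Sigma'':=\Sigma+AB^\top+BA^\top+AA^\top+D^+=\Sigma'+AA^\top+D^-.$$

Thus $\operatorname{dist}(\Sigma,\Sigma'')\le[AA^\top]+[D^+]$. Adding independent noise to an $\mathcal N(0,\Sigma')$ vector shows that $\operatorname{dist}(\Sigma',\Sigma'')\le[AA^\top]+[D^-]$.

(ii) Let $B=\Gamma^{1/2}$. Write an optimal coupling of $w_j\Gamma$ and $\Sigma_j$ as $(\sqrt{w_j}B\zeta,\sqrt{w_j}B\zeta+\xi_j)$, with $(\zeta,\xi_j)$ jointly Gaussian. Put $A_j=E\xi_j\zeta^\top$ and $D_j=E\xi_j\xi_j^\top$. Then $A_jA_j^\top\le D_j$, $[D_j]=\operatorname{dist}(\Sigma_j,w_j\Gamma)$, and

$$\Sigma_j-w_j\Gamma=\sqrt{w_j}\,(A_jB^\top+BA_j^\top)+D_j.$$

Apply (i) to $\Sigma-\Gamma$, with $A=\sum\alpha_j\sqrt{w_j}A_j$ and $D^\pm=\sum\max(\pm\alpha_j,0)D_j$. The triangle inequality for the seminorm gives the claim. $\square$

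*Proof of Lemma 3.3*

The Lyapunov equation and the matrix geometric mean in Step 1 are standard tools for the Bures-Wasserstein distance; see Bhatia *et al.* (2019). The passage from a maximum to a weighted trace by duality resembles Nikolov's (2013) treatment of vector discrepancy. Step 4 is the argument of Rudelson (1999). Put $\Lambda=\log(2|\mathcal T|)$ and $Q=\sum_iM_iM_i^\top$.

*Step 1: random signs.* Let $N_i$ be finitely many deterministic matrices, let $\sigma_i$ be independent random signs, and put

$$N=\sum\sigma_iN_i,\qquad S=\sum N_i^\top N_i,\qquad v=\Big\|\sum N_iN_i^\top\Big\|_{op}.$$

We claim that

$$E\rho^2(N^\top N,S)\le C\Lambda^2v.\tag{5.3}$$

We may assume $v>0$. We have $N^\top N-S=\sum_{i<j}\sigma_i\sigma_j\Delta_{ij}$, where $\Delta_{ij}=N_i^\top N_j+N_j^\top N_i$. Fix $\eta>0$ and let $B=(S+\eta\,\mathrm{Id})^{1/2}$. We first show that there are matrices $A_{ij}$ with

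$$A_{ij}B+BA_{ij}^\top=\Delta_{ij}\quad(i<j),\qquad\max_{u\in\mathcal T}\sum_{i<j}|A_{ij}^\top u|^2\le v.\tag{5.4}$$

Let $D$ be positive definite, and define

$$R=D^{1/2}B^2D^{1/2},\qquad P=D^{1/2}R^{-1/2}D^{1/2}.$$

Then $PB^2P=D$. Given a symmetric matrix $\Delta$, let $H$ be the symmetric solution of $HR+RH=\widetilde\Delta:=D^{1/2}\Delta D^{1/2}$. The matrix $A=D^{-1/2}HD^{1/2}B$ satisfies $AB+BA^\top=\Delta$. In an eigenbasis of $R$, with eigenvalues $\theta_x>0$,

$$\operatorname{tr}(A^\top DA)=\operatorname{tr}(H^2R)=\frac12\sum_{x,y}\frac{\widetilde\Delta_{xy}^2}{\theta_x+\theta_y}\le\frac14\sum_{x,y}\frac{\widetilde\Delta_{xy}^2}{\sqrt{\theta_x\theta_y}}=\frac14\operatorname{tr}(\Delta P\Delta P)\le\frac14\|\Delta P\|_{HS}^2 .$$

Applying this to every $\Delta_{ij}$, we obtain solutions of the equations in (5.4) with

$$\sum_{i<j}\operatorname{tr}(A_{ij}^\top DA_{ij})\le\frac12\sum_{i,j}\|N_j^\top N_iP\|_{HS}^2\le\frac v2\sum_i\|N_iP\|_{HS}^2=\frac v2\operatorname{tr}(PSP)\le\frac v2\operatorname{tr}D.$$

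For a probability vector $\nu$ on $\mathcal T$, take $D=\sum_u\nu_uuu^\top+\epsilon\,\mathrm{Id}$ and let $\epsilon\downarrow0$. It follows that

$$\inf_{(A_{ij})}\sum_u\nu_u\sum_{i<j}|A_{ij}^\top u|^2\le v/2,$$

where the infimum is over the affine space of solutions of the equations in (5.4). This space does not depend on $\nu$. The objective is continuous, convex in $(A_{ij})$ and linear in $\nu$, and $\nu$ ranges over a compact simplex. The minimax theorem (Sion, 1958) therefore allows us to interchange $\max_\nu$ and the infimum. This proves (5.4).

Now let $A=\sum_{i<j}\sigma_i\sigma_jA_{ij}$. By Lemma 3.2(i),

$$\rho(N^\top N+\eta\,\mathrm{Id},\,S+\eta\,\mathrm{Id})\le2\max_{u\in\mathcal T}|A^\top u|.$$

By (5.4), $E|A^\top u|^2\le v$ for each $u\in\mathcal T$. Hypercontractivity with $r=2+\log|\mathcal T|$ gives

$$E\max_u|A^\top u|^2\le|\mathcal T|^{2/r}r^2v\le C\Lambda^2v.$$

Letting $\eta\downarrow0$ proves (5.3).

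*Step 2: symmetric summands.* Suppose that each $M_i$ has a symmetric law. Let $(M_i')$ be an independent copy of $(M_i)$, with sum $M'$. Conditionally on both families, apply (5.3) to the $2m$ matrices $(M_i\pm M_i')/2$. In this case

$$S=\tfrac12\sum_i(M_i^\top M_i+M_i'^\top M_i'),\qquad Ev\le E\|Q\|_{op}.$$

The $i$th pair contributes one of $\pm M_i,\pm M_i'$ to $N$. The matrix $S$ is unchanged by sign changes and by exchanging $M_i$ with $M_i'$. Hence $(N,S)$, $(M,S)$ and $(M',S)$ have the same law. Jensen's inequality and the triangle inequality give

$$E\rho^2(M^\top M,EM^\top M)\le E\rho^2(M^\top M,M'^\top M')\le4E\rho^2(N^\top N,S)\le C\Lambda^2E\|Q\|_{op}.$$

*Step 3: centered summands.* Put $\Sigma=EM^\top M$. The matrices $M_i-M_i'$ have symmetric laws, and

$$(M_i-M_i')(M_i-M_i')^\top\le2M_iM_i^\top+2M_i'M_i'^\top.$$

The conditional mean of $(M-M')^\top(M-M')$ given $M$ is $M^\top M+\Sigma$. By Step 2 and Jensen's inequality,

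$$E\rho^2(M^\top M+\Sigma,2\Sigma)\le C\Lambda^2E\|Q\|_{op}.$$

Apply Lemma 3.2(ii) to $M^\top M=(M^\top M+\Sigma)-\Sigma$, with $w_1=2$ and $w_2=1$. It gives $\rho(M^\top M,\Sigma)\le4\rho(M^\top M+\Sigma,2\Sigma)$.

*Step 4: the operator norm.* Let $Q_i=M_iM_i^\top$ and $\mu=\max_i\operatorname{tr}Q_i$. For $r\ge2$, the non-commutative Khintchine inequality (Lust-Piquard, 1986) gives

$$E_\sigma\Big\|\sum\sigma_iQ_i\Big\|_{op}\le C\sqrt r\,\Big(\operatorname{tr}\Big[\Big(\sum Q_i^2\Big)^{r/2}\Big]\Big)^{1/r}.$$

Since $\sum Q_i^2\le\mu Q$ and $\operatorname{tr}\sum Q_i^2\le m\mu^2$, the trace is at most $m\{\mu(\|Q\|_{op}+\mu)\}^{r/2}$. Take $r=2+\log m$. Symmetrization yields

$$E\|Q\|_{op}\le\|EQ\|_{op}+CE\sqrt{r\mu(\|Q\|_{op}+\mu)}\le\|EQ\|_{op}+\tfrac12E\|Q\|_{op}+CrE\mu .$$

Rearranging and using Step 3 completes the proof. $\square$

*Proof of Lemma 3.4*

We use a finite-dimensional form of Viennet's (1997) covariance inequality. Put $\bar C_0=C_0$, and $\bar C_r=C_r+C_r^\top$ for $r\ge1$. Let $V_r$ be the diagonal matrix with entries $v_r(I)=\sum_{I'}|\bar C_r(I,I')|$, and let $\Pi=\operatorname{diag}(p_I)$. Then $v_r(I)\le4p_I$ and $\operatorname{tr}V_r\le4\beta(r)$. Moreover,

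$$-V_r\le\bar C_r\le V_r,\qquad\bar C_r\Pi^{-1}\bar C_r\le4V_r.\tag{5.5}$$

The first assertion is diagonal dominance. The second follows from the Cauchy-Schwarz inequality:

$$\sum_I\frac{(\bar C_ru)_I^2}{p_I}\le\sum_I\frac{v_r(I)}{p_I}\sum_{I'}|\bar C_r(I,I')|u_{I'}^2\le4u^\top V_ru.$$

For a diagonal covariance matrix $V$, Doob's inequality in each coordinate (Wichura, 1969) gives $[V]\le2^d(\operatorname{tr}V)^{1/2}$.

Let

$$\Delta=\Sigma-w\Gamma=\sum_{r\ge0}(g(r)-w)\bar C_r,\qquad V=\sum_{r\ge0}|g(r)-w|V_r.$$

Then $\Delta=D^+-D^-$, where $D^\pm=(V\pm\Delta)/2$ and $0\le D^\pm\le V$. Lemma 3.2(i) gives $W(\Sigma,w\Gamma)\le2[V]$, which proves the first bound.

Under (A3), $\Gamma\ge\lambda C_0$. The coordinates of $Y_t$ sum to zero, so $C_0$ and $\Delta$ annihilate constant vectors. Since $C_0=\Pi-(p_Ip_{I'})_{I,I'}$, it follows that $C_0\Pi^{-1}C_0=C_0$ and $\Delta\Pi^{-1}C_0=\Delta$. Put

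$$B=\sqrt{\lambda w}\,C_0\Pi^{-1/2},\qquad A=\frac{\Delta\Pi^{-1/2}}{2\sqrt{\lambda w}}.$$

Then $BB^\top\le w\Gamma$ and $AB^\top+BA^\top=\Delta$. By Lemma 3.2(i), the triangle inequality and (5.5),

$$W(\Sigma,w\Gamma)\le2[AA^\top]\le(\lambda w)^{-1/2}\sum_{r\ge0}|g(r)-w|\,[4V_r].$$

Since $[4V_r]\le C\sqrt{\beta(r)}$, the second bound follows. $\square$

*Proof of Theorem 3.1*

For a weight function $\phi$, let

$$\widehat\Sigma_\phi=\frac1n\sum_{s,t=1}^n\phi(s)\phi(t)a(s-t)Y_sY_t^\top,\qquad w_\phi=\frac1n\sum_{t=1}^n\phi(t)^2.$$

Thus $\widehat\Sigma_\phi$ is the conditional covariance of $n^{-1/2}\sum\phi(t)\varepsilon_tY_t$. Write $\widehat\Sigma$ for the case $\phi\equiv1$. The grid values of $G_n^{*,0}$ and $G$ are partial sums of Gaussian vectors with covariances $\widehat\Sigma$ and $\Gamma$. Any Gaussian coupling of these vectors extends to one of $(\varepsilon_t)$ and $G$, by adding independent regression residuals. By Lemma 3.1,

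$$EW_n\le Cs_n+EW(\widehat\Sigma,\Gamma).\tag{5.6}$$

*Step 1: creating gaps.* Let $L=\lceil l+n^{1/p}\rceil$. For $S\subset\mathbb Z/5\mathbb Z$, let $\phi_S$ be the piecewise linear function with nodes $\phi_S(jL)=\mathbb 1(j\bmod5\in S)$, $j\in\mathbb Z$. The map $S\mapsto\phi_S$ is additive, and the five functions with $|S|=1$ sum to one. Expanding the quadratic expressions gives

$$\widehat\Sigma=\sum_{|S|=2}\widehat\Sigma_{\phi_S}-3\sum_{|S|=1}\widehat\Sigma_{\phi_S},\qquad1=\sum_{|S|=2}w_{\phi_S}-3\sum_{|S|=1}w_{\phi_S}.$$

By Lemma 3.2(ii),

$$W(\widehat\Sigma,\Gamma)\le C\sum_{1\le|S|\le2}W(\widehat\Sigma_{\phi_S},w_{\phi_S}\Gamma).\tag{5.7}$$

Fix one such $S$, and write $\phi=\phi_S$ and $w=w_\phi$. Two cyclically consecutive residues lie outside $S$, so $\phi$ vanishes on an interval of length $L$ in each period. Its support in $\{1,\dots,n\}$ is therefore covered by windows $Q_1,\dots,Q_m$ of length at most $4L$, at distance more than $L$ from each other. Here $m\le n/L+2$, so $\log(2m)\le CJ$.

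Use Berbee's coupling to replace the observations in these windows by independent copies. Mark the resulting objects by $\circ$. Using the same multipliers for both samples, we get

$$EW(\widehat\Sigma_\phi,\widehat\Sigma_\phi^\circ)\le n^{-1/2}\sum_i\sum_{t\in Q_i}E|\varepsilon_t|\,P(X_t\ne X_t^\circ)\le C\sqrt n\,\beta(L)\le Cn^{1/p-1/2}.\tag{5.8}$$

*Step 2: the random part.* As in Dedecker *et al.* (2014), we pass to dyadic rectangles. These are the products of $d$ dyadic intervals of levels $0,\dots,J$, and they form $(J+1)^d$ partitions of the cube. Let $\Psi$ map a vector indexed by cells to its sums over all these rectangles. This map is injective.

Each grid orthant $(0,x]$ is a disjoint union of at most $J^d$ such rectangles. Hence the corresponding partial sum of a vector $z$ equals $J^{d/2}u_x^\top\Psi z$ for some $u_x$ with $|u_x|\le1$. Let $\mathcal T=\{u_x\}$. Then $\log(2|\mathcal T|)\le CJ$, and (3.1) gives

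$$W(\Sigma,\Sigma')\le CJ^{(d+1)/2}\rho(\Psi\Sigma\Psi^\top,\Psi\Sigma'\Psi^\top).\tag{5.9}$$

Treating the partitions one at a time, we see that $|\Psi Y_t|\le CJ^{d/2}$ and $|E(\Psi Y_0)^\top\Psi Y_r|\le CJ^d\beta(|r|)$. Consequently, for arbitrary vectors $z_t$ in a Euclidean space,

$$E\Big\|\sum_tz_t(\Psi Y_t)^\top\Big\|_{HS}^2\le CJ^d\sum_t|z_t|^2.\tag{5.10}$$

Let $e_1,\dots,e_n$ be the columns of the square root of the matrix $(a(s-t))_{s,t}$. By (A2), $|e_t|^2\le K$, and $\sum_t(z^\top e_t)^2\le2Kl$ for every unit vector $z$. The matrices

$$M_i=n^{-1/2}\sum_{t\in Q_i}\phi(t)\,e_t(\Psi Y_t^\circ)^\top$$

are independent, bounded and centered. Their sum satisfies $M^\top M=\Psi\widehat\Sigma_\phi^\circ\Psi^\top$. Applying (5.10) in each window to the scalars $z_t=\phi(t)z^\top e_t$ gives

$$\Big\|\sum_iEM_iM_i^\top\Big\|_{op}=\sup_{|z|=1}\sum_iE|M_i^\top z|^2\le CJ^d\,l/n.$$

Extend $(X_t^\circ)$ by constants outside the windows. Its mixing coefficients are at most $\beta(r)$, because the windows are independent and have their original laws. By (5.10), Lemma 5.1 applies with $v=CJ^dL$ and $B=CJ^{d/2}$. It gives

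$$E\max_i\|M_i\|_{HS}^2\le CJ^d\,\frac{LJ+n^{2/p}\log^2n}n\le CJ^d\,\frac{lJ+n^{2/p}\log^2n}n.$$

Lemma 3.3 and (5.9) now yield

$$EW(\widehat\Sigma_\phi^\circ,E\widehat\Sigma_\phi^\circ)\le CJ^{d+2}\big(\sqrt{lJ/n}+n^{1/p-1/2}\log n\big)\le Cs_n.\tag{5.11}$$

*Step 3: the bias.* We have $E\widehat\Sigma_\phi^\circ=\sum_ra(r)w(r)C_r$, where

$$w(r)=\frac1n\sum_i\ \sum_{t:\ t,\,t+r\in Q_i}\phi(t)\phi(t+r)\in[0,1].$$

Let $\tilde\phi=\phi\,\mathbb 1_{[1,n]}$. For $0\le r\le l$, two points at distance $r$ cannot lie in different windows. Since $0\le\phi\le1$ and $\phi$ has Lipschitz constant $1/L$,

$$0\le w-w(r)=\frac1{2n}\sum_{t\in\mathbb Z}\big(\tilde\phi(t+r)-\tilde\phi(t)\big)^2\le\frac{r^2}{2l^2}+\frac rn\le\frac{r^2}{l^2}+\frac{l^2}{n^2}.$$

For $r>l$ we use $|w-w(r)|\le1$. Thus, for every $r\ge0$,

$$|a(r)w(r)-w|\le\omega_n(r)+(l/n)^2.$$

Since $\sum\beta(r)\le C$, the first bound of Lemma 3.4 gives

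$$W(E\widehat\Sigma_\phi^\circ,w\Gamma)\le C\Big(\sum_{r\ge0}\omega_n(r)\beta(r)\Big)^{1/2}+Cl/n.$$

Together with (5.6), (5.7), (5.8) and (5.11), this proves (i).

For (ii), suppose first that $L>n/10$. Then $s_n\ge c$, and the claim follows from (i) because $\omega_n\le C$. Otherwise, $[1,n]$ contains at least $n/(10L)$ full periods of $\phi$. In each of them $\phi\ge1/2$ at $L$ or more integers, so $w\ge1/40$. Since $p>3$, (2.1) gives $\sum\sqrt{\beta(r)}\le C$. The second bound of Lemma 3.4 now proves (ii). $\square$

*Proof of Theorems 3.2 and 3.3*

*Upper bounds.* Under (A4), $\omega_n(r)\le C\min(1,(r/l)^q)$. By (A1),

$$\sum_r\omega_n(r)\beta(r)\le Cl^{-\min(q,p-2)}.\tag{5.12}$$

If $p>3$, the Cauchy-Schwarz inequality also gives

$$\sum_r\omega_n(r)\sqrt{\beta(r)}\le C\Big(\sum_{r\ge1}\min(1,(r/l)^{2q})\,r^{2-p}\Big)^{1/2}\le Cl^{-\min(q,(p-3)/2)}\sqrt{\log(el)}.\tag{5.13}$$

The upper bounds now follow from Theorem 3.1.

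*Preparations for the lower bounds.* It suffices to treat $d=1$, since the coordinate can be repeated. Let $n$ be large, and let $(U_t)$ be independent uniform variables on $(0,1)$, independent of everything else.

Put $y_t(x)=\mathbb 1(X_t\le x)-F(x)$. Then $G_n^*(x)=n^{-1/2}\sum y_t(x)(\varepsilon_t-\bar\varepsilon)$. Its conditional variance is

$$\hat\sigma^2(x)=\frac1n\sum_{s,t}\tilde a_{st}\,y_s(x)y_t(x),\qquad|\tilde a_{st}-a(s-t)|\le6Kl/n,\tag{5.14}$$

where $\tilde a_{st}=E(\varepsilon_s-\bar\varepsilon)(\varepsilon_t-\bar\varepsilon)$ and the inequality follows from (A2). We also use the following consequence of the Paley-Zygmund inequality:

$$EV^4\le81(EV^2)^2\quad\Longrightarrow\quad E\min(|V|,1)\ge c\min(\|V\|_{L^2},1).\tag{5.15}$$

For $\tau\in\mathbb N$ and $h\in(0,1)$, define a process $X^{\tau,h}$ as follows. Let $\xi_t$ be independent Bernoulli variables with $P(\xi_t=0)=(1-h)^{1/\tau}$, and let $\chi_t=\max(\xi_{t-\tau+1},\dots,\xi_t)$. Put $X_t=hU_t$ if $\chi_t=1$, and $X_t=h+(1-h)U_t$ otherwise. Then $X_t$ is uniform and $\mathbb 1(X_t\le h)=\chi_t$. Moreover,

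$$\operatorname{cov}(\chi_0,\chi_r)=(1-h)^{1+\min(|r|/\tau,1)}-(1-h)^2\in[0,h].$$

At non-zero lags, $\operatorname{cov}(g(X_0),g(X_r))$ is a non-negative multiple of this covariance. Hence (A3) holds with $\lambda=1$. As $h\to0$, uniformly in $\tau$,

$$\operatorname{var}G(h)=h\tau(1+O(h)).\tag{5.16}$$

Clearly $\beta(r)=0$ for $r\ge\tau$. Resampling $\xi_{2-\tau},\dots,\xi_0$ produces a copy of $(X_t)_{t\ge1}$ that is independent of $(X_t)_{t\le0}$. It differs from the original with probability at most $2h$. Thus $\beta(r)\le2h$ for $r\ge1$, and

$$X^{\tau,h}\in\mathcal P_p^+\qquad\text{if }\tau\le2\text{ or }2h\tau^{p-1}\le1.\tag{5.17}$$

*(a) The term $n^{1/p-1/2}$.* Let $T=\lfloor n^{1/p}/2\rfloor$ and $h=T/(16n)$. Consider $X^{\tau,h}$ for $\tau=T$ and $\tau=2T$. Both belong to $\mathcal P_p^+$ by (5.17), and they have the same cdf. For either process,

$$P(\chi_1=\dots=\chi_n=0)=(1-h)^{(n+\tau-1)/\tau}\ge7/8.$$

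Conditionally on this event, the sample is i.i.d. uniform on $(h,1)$ in both cases.

Let $f(g)=\min(|g(h)|,1)$, and let $\vartheta_\tau$ be the value of $Ef(G)$ under $X^{\tau,h}$. Since $h\tau\to0$, (5.16) gives $\vartheta_\tau\sim\sqrt{2h\tau/\pi}$. Hence $|\vartheta_{2T}-\vartheta_T|\ge cn^{1/p-1/2}$. Every statistic $\hat\vartheta$ satisfies

$$E_T|\hat\vartheta-\vartheta_T|+E_{2T}|\hat\vartheta-\vartheta_{2T}|\ge\tfrac78|\vartheta_{2T}-\vartheta_T|.$$

Taking $\hat\vartheta=E^*f(\widetilde G_n)$ proves Theorem 3.3.

*(b) The term $\sqrt{l/n}$.* Take $X_t=U_t$ and $f(g)=\cos g(1/2)$. With $V=\hat\sigma^2(1/2)-1/4$,

$$\delta_n\ge|e^{-\hat\sigma^2(1/2)/2}-e^{-1/8}|\ge c\min(|V|,1).$$

The variable $V$ is a polynomial of degree two in the independent signs $2y_t(1/2)$. By (A4) and (5.14), $\tilde a_{st}\ge1/4$ whenever $|s-t|\le l/(2K)$. Therefore

$$EV^2\ge\frac1{8n^2}\sum_{s\ne t}\tilde a_{st}^2\ge c\,l/n.$$

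Hypercontractivity and (5.15) give $E\delta_n\ge c\sqrt{l/n}$.

*(c) The term $l^{-q}$.* Take $X^{2,3/4}$ and $f(g)=\cos g(3/4)$. The covariances of $\chi_t$ at lags 0 and 1 are $3/16$ and $1/16$, so $\sigma^2:=\operatorname{var}G(3/4)=5/16$. By (5.14),

$$E\hat\sigma^2(3/4)\le\sigma^2-(1-a(1))/8+Cl/n.$$

Convexity of the exponential function gives

$$E\delta_n\ge Ee^{-\hat\sigma^2(3/4)/2}-e^{-\sigma^2/2}\ge cl^{-q}-Cl/n.$$

The processes in (a), (b) and (c) belong to $\mathcal P_p^+$, and $l/n=o(\sqrt{l/n})$. This proves the lower bound in Theorem 3.2(ii).

*(d) The term $l^{1-p/2}$.* Take $X^{\tau,h}$ with $\tau=\lceil bl\rceil$ and $h=\tau^{1-p}/2$, where $b\ge1$ is a constant. Let $f(g)=\min(|g(h)|,1)$. By (5.16), $Ef(G)\ge\frac12\sqrt{h\tau}$ for large $n$. By (A2) and (5.14),

$$EE^*f(G_n^*)\le\big(E\hat\sigma^2(h)\big)^{1/2}\le\Big(\frac hn\sum_{s,t}|\tilde a_{st}|\Big)^{1/2}\le\sqrt{8Klh}.$$

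With $b=128K$ we obtain $E\delta_n\ge\frac14\sqrt{h\tau}\ge cl^{1-p/2}$.

*(e) The term $l^{-q/2}$.* Let $X_t=\xi_t-\xi_{t-1}+U_t$, where the $\xi_t$ are independent Bernoulli variables with mean $1/2$. This process is 1-dependent and belongs to $\mathcal P_p$. Since $y_t(0)+y_t(1)=\xi_{t-1}-\xi_t$, we have $G(0)+G(1)=0$. On the bootstrap side,

$$V:=G_n^*(0)+G_n^*(1)=n^{-1/2}\sum_{t=0}^n(\xi_t-\tfrac12)\zeta_t.$$

Here the $\zeta_t$ are centered Gaussian variables independent of $(\xi_t)$, and $\zeta_t=\varepsilon_{t+1}-\varepsilon_t$ for $1\le t<n$. Unconditionally,

$$EV^2\ge\frac{n-1}{2n}(1-a(1))\ge cl^{-q},\qquad EV^4\le9(EV^2)^2.$$

With $f(g)=\min(|g(0)+g(1)|/2,1)$, (5.15) gives $E\delta_n\ge cl^{-q/2}$.

Parts (a), (b), (d) and (e) prove the lower bound in Theorem 3.2(i). $\square$

*Proof of Corollary 4.1*

For $b>0$, we have $\sqrt{l/n}+l^{-b}\ge n^{-b/(2b+1)}$. The lower bounds follow from Theorem 3.2 with $b=q/2$ and $b=q$.

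In (i), $l\asymp n^{\max(1/(q+1),\,2/p)}$. Hence

$$\sqrt{l/n}\le Cn^{-\gamma},\qquad l^{-q/2}\le n^{-q/(2q+2)},\qquad l^{1-p/2}\le n^{2/p-1}\le n^{1/p-1/2}.$$

Theorem 3.1(i) and (5.12) give the claim.

In (ii), the case $p\le4$ follows from (i), because then $\gamma_+=\gamma$. For $p>4$, use Theorem 3.1(ii) and (5.13). Now $l\asymp n^{\max(1/(2q+1),\,2/p)}$, so

$$\sqrt{l/n}\le Cn^{-\gamma_+},\qquad l^{-q}\le n^{-q/(2q+1)},\qquad l^{-(p-3)/2}\le n^{3/p-1}\le n^{1/p-1/2}.\qquad\square$$

*Proof of Corollary 4.2*

Given the data, choose a Gaussian coupling with $E^*\|G_n^*-G\|_\infty\le\mu:=W_n+\eta_n$. The pointwise standard deviations of $G_n^*-G$ are then at most $\mu\sqrt{\pi/2}$. Gaussian concentration gives

$$P^*\big(\|G_n^*-G\|_\infty>(1+u)\mu\big)\le e^{-u^2/\pi},\qquad u>0.$$

Take $u^2=\pi\log(1/\eta_n)$. For large $n$, it follows that

$$t_{\alpha+\eta_n}-(1+u)\mu\le t_\alpha^*\le t_{\alpha-\eta_n}+(1+u)\mu.$$

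By Theorem 3.1, $\mu=O_P(\eta_n)$.

Let $\Phi$ be the standard normal cdf. By Ehrhard's (1983) inequality, $x\mapsto\Phi^{-1}(P(\|G\|_\infty\le x))$ is concave. Its inverse $z\mapsto t_{1-\Phi(z)}$ is thus a finite convex function on $\mathbb R$, and hence locally Lipschitz. Therefore $t_{\alpha\pm\eta_n}=t_\alpha+O(\eta_n)$, which completes the proof. $\square$
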